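# Saddle-Point Conditions over Three Ellipsoids Can Require Polynomially Many Frozen Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global minima of partly convex programs are characterized by a saddle-point inequality whose multipliers are functions of the "frozen" variables. We ask how many variables must be frozen if convexity of the objective is given up and, in exchange, the number of constraints is fixed. We consider the minimization of a quadratic function over the intersection of $m$ ellipsoids in $R^N$. For every fixed $m\geq 3$ and all large $N$ we construct an open set of such programs for which the inequality fails unless more than $c_mN^{1-1/m}$ linear forms are frozen. The forms may be chosen freely, but once for the entire feasible set, and the multiplier function is arbitrary.

Thus three ellipsoids can require a number of frozen variables of order $N^{2/3}$, while for two ellipsoids four always suffice. With a number of ellipsoids of order $\log N$, the worst case is of order $N$. We do not know whether the exponent $1-1/m$ is the best possible.

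**Mathematics Subject Classifications (2020).** 90C20, 90C22, 90C26, 90C46.

**Key words:** Global optimum, saddle point, partly convex program, multiplier function, duality gap, trust region.

## 1. Introduction

We study programs of the form

$$(Q)\qquad \text{Min } f(z)\quad\text{s.t.}\quad f^a(z)\leq 0,\quad a=1,\dots,m,$$

where $z\in R^N$, all functions are polynomials of degree at most two, the constraints are strictly convex, and Slater's condition holds. The objective need not be convex. We denote the feasible set by $Z$, the optimal value by $f^*$, and the Lagrangian by $L(z,u)=f(z)+\sum_a u_af^a(z)$.

Zlobec [17] considered programs that become convex once the part $\theta$ of the variable $z=(x,\theta)$ is frozen. Under a "cooperation" assumption he showed that their global minima are characterized by the inequality

$$f^*\leq L(z,\tilde u(\theta)),\tag{1.1}$$

with multipliers that depend on $\theta$ only. (Freezing some variables and dualizing in the others is also the basis of Geoffrion's decomposition [10].) The inequality is trivial if every variable is frozen, and its value lies in a low dimension of $\theta$. The paper [17] closes by asking about an extension to general programs. Since (1.1) is sufficient for optimality without any convexity, the question is how many variables must be frozen to make it necessary.

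For $(Q)$ there are good reasons to expect an answer that depends on $m$ alone. If $m=1$, nothing has to be frozen, by the S-lemma (see [13]). The case $m=2$ is the problem of Celis, Dennis and Tapia [8]. It can have a duality gap (see [2, 7]), but Yuan [16] showed that at a global minimum there are multipliers for which the Hessian of the Lagrangian has at most one negative eigenvalue. Related results on the inertia of combinations of quadratic forms are given in [1, 6, 9]. For any $m$, the inequality (1.1) holds near a nondegenerate global minimum with at most $m$ frozen variables (see Section 2). Finally, for fixed $m$, the program can be solved approximately in time polynomial in the size of the data and the number of digits required [5].

We show that this expectation is wrong as soon as $m=3$. Let $p(N,m)$ be the number of linear forms that must be frozen in the worst case. For large $N$ the situation is as follows.

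| Number of ellipsoids | Frozen variables in the worst case | Source |
|---|---|---|
| $m=1$ | $p(N,1)=0$ | S-lemma |
| $m=2$ | $1\leq p(N,2)\leq 4$ | Section 5 |
| $m\geq3$ fixed | $c_mN^{1-1/m}<p(N,m)\leq N$ | Theorem 4.1 |
| $m\geq 64\ln N+5$ | $N/30<p(N,m)\leq N$ | Example 3.4 |

The problem is stated precisely in Section 2. In Section 3 we reduce lower bounds to the construction of certain systems of quadratic equations. The main result is proved in Section 4. Section 5 shows that it cannot be extended to two constraints, and Section 6 gives a consequence for branch-and-bound methods.

The contribution of this paper is Theorem 4.1. The inertia results quoted above do not depend on $N$, and we have not found in the literature a lower bound on the number of frozen variables that grows with $N$ at fixed $m$. The tools are known. We count sign patterns by Warren's theorem [15], in the manner of Alon, Frankl and Rödl [3]. Obstructing a reformulation by the midpoint of two points is reminiscent of the work of Lubin, Vielma and Zadik [11] on integer variables. The complementary result of Section 5 rests on Yuan's lemma [16] and on rank-two solutions of the semidefinite relaxation, which were used for the same problem by Ai and Zhang [2].

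## 2. Exact Splittings

A *splitting with $p$ frozen variables* is a surjective linear map $\pi:R^N\to R^p$. We write $\theta=\pi z$, $X=\ker\pi$ and $\mathcal F=\pi(Z)$. The sets $\pi^{-1}(\theta)$ are called *slices*. Since $\operatorname{int}\mathcal F=\pi(\operatorname{int}Z)$, a slice contains a strictly feasible point if, and only if, $\theta\in\operatorname{int}\mathcal F$.

DEFINITION 2.1. A splitting $\pi$ is *exact* for $(Q)$ if there is a function $\tilde u:\operatorname{int}\mathcal F\to R^m_+$ such that (1.1) holds for every $z\in R^N$ with $\theta=\pi z\in\operatorname{int}\mathcal F$. The least $p$ for which an exact splitting exists is denoted by $p(Q)$. The maximum of $p(Q)$ over all programs $(Q)$ with $N$ variables and $m$ constraints is denoted by $p(N,m)$. ∎

This is the saddle-point condition of [17, Theorem 3.1] in the form used in [17, Paragraph 8.3]. The boundary of $\mathcal F$ is omitted because multipliers can fail to exist there even for convex programs. The omission only strengthens our lower bounds. No continuity or measurability of $\tilde u$ is required.

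LEMMA 2.2. *A splitting is exact if, and only if, for every $\theta\in\operatorname{int}\mathcal F$ and every finitely supported probability measure on $\pi^{-1}(\theta)$, the expectations satisfy*

$$Ef^a\leq0,\quad a=1,\dots,m\qquad\Longrightarrow\qquad Ef\geq f^*.$$

*Proof.* (Necessity:) Take expectations in (1.1). The vector $\tilde u(\theta)$ is constant on the slice.

(Sufficiency:) For fixed $\theta$, the vectors $(Ef,Ef^1,\dots,Ef^m)$ form a convex set. It contains a point whose last $m$ coordinates are negative. The multiplier theorem of convex programming therefore gives $u\geq0$ with $Ef+\sum_au_aEf^a\geq f^*$ for all the measures. Specialize to point masses and put $\tilde u(\theta)=u$. ∎

For a quadratic polynomial $g$, let $q_g$ be its homogeneous part of degree two. The *mean of $g$ over $z\pm x$* is

$$\tfrac12[g(z+x)+g(z-x)]=g(z)+q_g(x).$$

*Remarks.* (i) If $q_f\geq0$ on $X$, then the program is partly convex, and the splitting is exact by Lemma 2.2 and Jensen's inequality. So $p(Q)$ does not exceed the number of negative eigenvalues of $\nabla^2f$. In particular, $p(N,m)\leq N$.

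(ii) Locally, $m$ frozen variables are enough in the nondegenerate case. Let $z^*$ be a global minimum with Karush–Kuhn–Tucker multipliers $u^*$ that are positive on the active constraints. Suppose that $q=q_{L(\cdot,u^*)}$ is positive definite on the common kernel of the active gradients, and take this kernel as $X$.

With $h=z-z^*$, the numbers $l_a=\nabla f^a(z^*)h$, for active $a$, are functions of $\theta$. Put $\tilde u_a=u_a^*+Ml_a$ for these $a$, and $\tilde u_a=0$ otherwise. Then

$$L(z,\tilde u)-f^*=\Big[q(h)+M\sum l_a^2\Big]+M\sum l_a\,q_{f^a}(h).$$

For large $M$ the bracket is a positive definite form in $h$. It dominates the last sum when the $l_a$ are small. Hence (1.1) holds on all slices close to the one through $z^*$. The obstruction found below is therefore a global one. ∎

## 3. From Equations to Ellipsoids

It is easier to design quadratic equations than ellipsoids. We now show that nothing is lost by doing so.

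DEFINITION 3.1. A *$p$-obstruction* in $R^N$ consists of quadratic polynomials $g_1,\dots,g_m,\Phi$ and a compact set $\mathcal T$ of pairs $(z,x)$, $x\neq0$, with the following properties.

(a) Some linear combination of $g_1,\dots,g_m$ is strictly convex.

(b) $\Phi>0$ on the set $V=\{z:g_1(z)=\dots=g_m(z)=0\}$.

(c) If $(z,x)\in\mathcal T$, then over $z\pm x$ every $g_a$ has mean zero and $\Phi$ has negative mean.

(d) Every subspace of codimension at most $p$ contains the vector $x$ of some pair $(z,x)\in\mathcal T$. ∎

Note that $V$ is compact, by (a). We will use the following penalty argument three times.

LEMMA 3.2. *Let $\Phi$ and $\Psi$ be continuous on a compact set $S$. Suppose that $\Psi\geq0$ on $S$ and that $\Phi>0$ on $S\cap\{\Psi=0\}$. Then $\Phi+M\Psi>0$ on $S$ for all large $M$.*

*Proof.* On the compact set $S\cap\{\Phi\leq0\}$ the function $\Psi$ is bounded away from zero and $\Phi$ is bounded. Elsewhere there is nothing to prove. ∎

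LEMMA 3.3. *Suppose that there is a $p$-obstruction with $m$ equations in $R^{N_0}$, and let $N\geq N_0$. Then there is a nonempty open set of programs $(Q)$, with $N$ variables and $m$ constraints, that have the following property:*

$(*)$ *$f^*>0$, and for every subspace $X$ of codimension at most $p$ there are $z\in R^N$ and $x\in X$ such that all of $f,f^1,\dots,f^m$ have negative means over $z\pm x$.*

*Each of these programs satisfies $p(Q)>p$.*

*Proof.* First let $N=N_0$. After an invertible linear recombination of the equations, we may assume that $g_1$ is strictly convex. For small $\varepsilon>0$ the functions

$$f^1=g_1-\varepsilon\sum_{a\geq2}g_a,\qquad f^a=g_1+\varepsilon g_a,\quad a=2,\dots,m,$$

are strictly convex, and their sum is $mg_1$. Hence $-g_1\geq0$ on the compact set $Z$, with equality only at points of $V$. By Lemma 3.2, the function $f=\Phi-Mg_1$ is positive on $Z$ for a suitable $M$.

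For $(z,x)\in\mathcal T$ we have

$$f^a(z)+q_{f^a}(x)=0,\qquad f(z)+q_f(x)<0.$$

In particular $f^a(z)<0$, so Slater's condition holds. Replace every $x$ by $\tau x$, where $\tau<1$ is close to one. By compactness of $\mathcal T$, all $m+1$ means are then bounded above by one negative constant. Together with (d), this gives $(*)$.

If $N>N_0$, introduce new variables $z'\in R^{N-N_0}$ and add $|z'|^2$ to each constraint. The new feasible set projects into the old one, so $f^*>0$. The same pairs can be used, with $z'=0$, since $X\cap R^{N_0}$ has codimension at most $p$ in $R^{N_0}$.

Now perturb all coefficients slightly. Strict convexity is preserved. The means remain negative, because the pairs range over a compact set. The feasible set stays in a small neighbourhood of the original one, so $f^*$ remains positive. Hence $(*)$ holds on an open set of programs.

Finally, let $\pi$ be a splitting with at most $p$ frozen variables, and apply $(*)$ to $X=\ker\pi$. The points $z\pm x$ lie in one slice, and their midpoint is strictly feasible by convexity. By Lemma 2.2, the splitting is not exact. ∎

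The method is easy to apply if $m$ is allowed to grow.

EXAMPLE 3.4. Let $N$ be large, $K=\lfloor N/3\rfloor$ and $d=\lceil64\ln N\rceil$. There are unit vectors $s_1,\dots,s_K\in R^d$ with $|\langle s_j,s_l\rangle|\leq1/4$ for $j\neq l$. (Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.)

In the variables $\alpha,\beta\in R^K$, $y\in R^d$, $t\in R$, consider the $d+4$ equations

$$|\alpha|^2=|\beta|^2=\tfrac12,\qquad\langle\alpha,\beta\rangle=0,\qquad y=\sum_j(\alpha_j^2+\beta_j^2)s_j,\qquad|y|^2+t^2=1,$$

and put $\Phi=\frac23-|y|^2$. Property (a) is clear. On $V$ the weights $\omega_j=\alpha_j^2+\beta_j^2$ have sum one, and they are at most $1/2$ by Bessel's inequality. Hence $|y|^2\leq\frac14+\frac34\sum\omega_j^2\leq\frac58$, which gives (b).

For every unit vector $v\in R^K$ with $\max_jv_j^2\geq9/10$, let $\mathcal T$ contain the pair

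$$z=\big(0,\ v/\sqrt2,\ y,\ \sqrt{1-|y|^2}\big),\qquad x=\big(v/\sqrt2,0,0,0\big),\qquad\text{where } y=\sum_jv_j^2s_j.$$

The points $z\pm x$ satisfy all the equations except $\langle\alpha,\beta\rangle=0$, which holds in the mean. Also $|y|\geq\frac9{10}-\frac1{40}=\frac78$, so $\Phi<0$ at both points. This is (c).

The orthogonal projection onto a subspace of $R^K$ of codimension at most $K/10$ has a diagonal entry that is at least $9/10$. The corresponding column, normalized, is an admissible $v$. So (d) holds with $p=\lfloor K/10\rfloor$.

Equations may be repeated. Lemma 3.3 therefore gives $p(N,m)>N/30$ whenever $m\geq64\ln N+5$. ∎

## 4. Three or More Constraints

We can now state the main result.

THEOREM 4.1. *For every $m\geq3$ there are constants $c_m>0$ and $N_m$ with the following property. If $N\geq N_m$, then there is a nonempty open set of programs $(Q)$, with $N$ variables and $m$ constraints, for which*

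$$p(Q)>c_mN^{1-1/m}.$$

*These programs satisfy $(*)$ with $p=\lfloor c_mN^{1-1/m}\rfloor$.*

The plan is as follows. To each point $i$ of a grid of size $b^m$ we attach a quadratic form $B_i$ on $R^T$, where $T$ is of order $b^{m-1}$. The form is negative near a vector $\xi_i$ and positive on its orthogonal complement. The program chooses $i$ and a vector $v$ orthogonal to $\xi_i$, and pays approximately $B_i(v)$. Each of the $m$ equations makes one coordinate of $i$ available to the objective, at the price of storing $O(b)$ multiples of $v$. So only $O(b^m)$ variables are needed. The orthogonality constraint holds in the mean over $\pm v$ for every $v$. An exact splitting must therefore exclude all directions close to the $\xi_i$, and this turns out to require the order of $b^{m-1}$ linear forms.

Throughout the section $m\geq3$ is fixed and $b$ is a large integer. We put

$$J=\{1,\dots,b\}^m,\qquad K=b^m,\qquad T=Cb^{m-1},\qquad n=(m+1)b+1,$$

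where the integer $C$ depends only on $m$. For $i,j\in J$ we write $j\sim i$ if $j_a=i_a$ for at least one $a$. In particular, $i\sim i$.

### 4.1. A Family of Directions

LEMMA 4.2. *There are $C$ and $c>0$, depending only on $m$, such that the following holds for all large $b$. Given any vectors $k_i\in R^n$, $i\in J$, there are unit vectors $\xi_i\in R^T$, $i\in J$, with two properties.*

(i) *For every $i\in J$ and $v\in R^T$,*

$$\sum_{j\sim i}\langle\xi_j,v\rangle^2\leq\Big(1+\frac1{4m}\Big)|v|^2.$$

(ii) *For every subspace $X\subset R^n\otimes R^T$ of codimension at most $cb^{m-1}$, there are $i\in J$ and $v\neq0$ such that $k_i\otimes v\in X$ and*

$$\langle\xi_i,v\rangle^2\geq\Big(1-\frac1{4m}\Big)|v|^2.\tag{4.1}$$

*Proof.* Let $\xi_i=s_i/\sqrt T$, where all coordinates of the vectors $s_i$ are independent random signs. We show that each property fails with probability tending to zero as $b\to\infty$.

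(Property (i):) A $T\times l$ matrix of independent random signs has norm at most $\sqrt T+C_0\sqrt l+\tau$, except with probability $2\exp(-c_0\tau^2)$. Here $C_0,c_0>0$ are absolute constants [14, Theorem 5.39]. Apply this to the matrix with columns $s_j$, $j\sim i$, for which $l\leq mb^{m-1}$, and take $\tau=b^{(m-1)/2}$. Choose $C$ so large that

$$\Big(1+\frac{C_0\sqrt m+1}{\sqrt C}\Big)^2\leq1+\frac1{4m}.$$

Then (i) fails with probability at most $2b^m\exp(-c_0b^{m-1})$.

(Property (ii):) Put $p=\lfloor cb^{m-1}\rfloor$, $\eta=1/(2\sqrt m)$ and $D=KT$. Let $\Omega$ be the set of all vectors $\omega=(\omega_i)_{i\in J}\in R^D$ with $|\omega|^2=D$ that have the form

$$\omega_i=\sum_{l=1}^p\gamma_{il}W_l^{\top}k_i\tag{4.2}$$

for some real numbers $\gamma_{il}$ and some $n\times T$ matrices $W_1,\dots,W_p$. This set does not depend on the random signs.

Suppose that (ii) fails for $X$, and let $W_1,\dots,W_p$ span $X^\perp$. The orthogonal complement of $\{v:k_i\otimes v\in X\}$ is spanned by the vectors $W_l^\top k_i$. Since (4.1) fails for every nonzero $v$ with $k_i\otimes v\in X$, the projection of $\xi_i$ onto this complement has length greater than $\eta$. Let $\omega_i$ be that projection, rescaled to length $\sqrt T$. Then $\omega\in\Omega$ and $\langle\omega,s\rangle\geq\eta D$, where $s=(s_i)_{i\in J}$.

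We discretize $\Omega$. Replace by zero each coordinate of $\omega$ that exceeds $4/\eta$ in absolute value, and round the other coordinates towards zero to multiples of $\eta/4$. The resulting vector $\hat\omega$ satisfies $|\hat\omega|^2\leq D$ and

$$\|\omega-\hat\omega\|_1\leq\frac\eta4|\omega|^2+\frac\eta4D=\frac{\eta D}2.$$

Hence failure of (ii) implies $\langle\hat\omega,s\rangle\geq\eta D/2$ for some $\omega\in\Omega$. For a fixed $\hat\omega$, this event has probability at most $\exp(-D/(32m))$, by Hoeffding's inequality.

It remains to count the vectors $\hat\omega$. Such a vector is determined by comparing each coordinate of $\omega$ with the thresholds $j\eta/4$, $|j|\leq64m$. By (4.2), it is thus determined by the signs of $S=(128m+1)D$ polynomials of degree at most two in $R=Kp+pnT$ variables. Note that

$$\frac RD=\frac pT+\frac{pn}K\leq c(m+3)=:\varepsilon.$$

Warren's theorem [15, Theorem 3] states that $S\geq R$ polynomials of degree at most $d$ in $R$ variables have at most $(4edS/R)^R$ sign patterns without zeros. Replacing each polynomial $P$ by the two polynomials $P\pm\delta$, with $\delta$ small, gives the bound $(8edS/R)^R$ when zeros are allowed. For $\varepsilon\leq1$ the number of vectors $\hat\omega$ is therefore at most

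$$\Big(\frac{16eS}R\Big)^R\leq\Big(\frac{16e(128m+1)}{\varepsilon}\Big)^{\varepsilon D}.$$

Choose $c$ so small that this is at most $\exp(D/(64m))$. Then (ii) fails with probability at most $\exp(-D/(64m))$. ∎

Given such vectors, define

$$G_{a,d}=\sum_{j:\,j_a=d}\xi_j\xi_j^\top,\qquad B_i(v)=\Big(m-\frac12\Big)|v|^2-\sum_{a=1}^m\langle v,G_{a,i_a}v\rangle.$$

Property (i) gives $\|G_{a,d}\|\leq2$. In the sum defining $B_i$, the term $\langle\xi_i,v\rangle^2$ occurs $m$ times. Every other term $\langle\xi_j,v\rangle^2$ occurs at most $m-1$ times, and only if $j\sim i$. Since $(m-1)(1+\frac1{4m})\leq m-\frac34$, we conclude that

$$B_i(v)\geq\tfrac14|v|^2\ \text{ if }\langle\xi_i,v\rangle=0,\qquad B_i(v)\leq-\tfrac14|v|^2\ \text{ if (4.1) holds.}\tag{4.3}$$

### 4.2. Choice of Parameters

The parameters of this paragraph do not depend on the vectors $\xi_i$. The indices $r$ and $d$ always run from $1$ to $b$.

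For $a=2,\dots,m$, choose distinct positive numbers $u_{a,1},\dots,u_{a,b}$. For $i\in J$ write

$$u_a^i=u_{a,i_a},\qquad\kappa^i_{a,r}=\frac1{r+u_a^i},\qquad\beta_i=\sum_{a\geq2}\sum_r\kappa^i_{a,r}-u_2^i,$$

and let $\kappa_a^i=(\kappa^i_{a,r})_r\in R^b$. If $(i_2,\dots,i_m)\neq(j_2,\dots,j_m)$, then $\beta_i-\beta_j$ is a nonzero rational function of the numbers $u_{a,d}$. We choose these numbers so that none of the differences vanishes.

Next let $\chi(\sigma)=\prod_r(\sigma-r)$, and define

$$\psi(\sigma)=\frac{\chi(\sigma)}{\chi'(\sigma)},\qquad\lambda_r(\sigma)=\frac{\psi(\sigma)}{\sigma-r}.$$

These rational functions are regular near each of the integers $d=1,\dots,b$. There $\psi(d)=0$, $\psi'(d)=1$ and $\lambda_r(d)=\delta_{rd}$. Also $\sum_r\lambda_r=1$. For $\sigma$ near such an integer and any $v\in R^T$, the linear system

$$(\sigma-r)x_r=w\ \text{ for all }r,\qquad\sum_rx_r=v\tag{4.4}$$

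has the unique solution $x_r=\lambda_r(\sigma)v$, $w=\psi(\sigma)v$.

By the implicit function theorem, for small $h>0$ the equation

$$\psi(\sigma_i)=h\Big(\sum_{a\geq2}\sum_r\kappa^i_{a,r}-u_2^i\,|\lambda(\sigma_i)|^2\Big)\tag{4.5}$$

has a solution $\sigma_i=i_1+h\beta_i+O(h^2)$. We fix $h$ so small that the $K$ numbers $\sigma_i$ are distinct, the statement about (4.4) applies to each of them, and

$$\sum_r|\lambda_r(\sigma_i)-\delta_{r,i_1}|\leq\tfrac1{16},\qquad i\in J.\tag{4.6}$$

Finally, put $\lambda^i=\lambda(\sigma_i)\in R^b$ and

$$k_i=\big(\lambda^i,\ \kappa_2^i,\dots,\kappa_m^i,\ \sigma_i\kappa_2^i,\ \psi(\sigma_i)\big)\in R^n,\qquad\rho_i=\big(|\lambda^i|^2+|\kappa_2^i|^2\big)^{-1/2}.$$

Let $\xi_i$, $i\in J$, be the vectors given by Lemma 4.2 for these $k_i$.

### 4.3. The Equations

The variable is $z=(t,x)$. The vector $t\in R^J$ ranges over the affine space $\sum_it_i=1$, which we identify with $R^{K-1}$. The vector $x\in R^n\otimes R^T$ is written as

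$$x=(x_1,\dots,x_m,\ x',\ w).$$

Each $x_a=(x_{a,r})_r$, and also $x'$, consists of $b$ vectors of $R^T$, and $w\in R^T$. The total number of variables is

$$N_0=K-1+nT\leq\big(1+C(m+2)\big)b^m.\tag{4.7}$$

We use the following linear functions of $z$:

$$y=\sum_i\sigma_it_i,\qquad v=\sum_rx_{1,r},$$

$$A=(t,\ x_1,\ x_2),\qquad A'=\big((\sigma_it_i)_i,\ (r\,x_{1,r}+w)_r,\ x'\big).$$

Let $\varepsilon=1/(8\sum_i\sigma_i^2)$, so that $\varepsilon y^2\leq|t|^2/8$, and put

$$\Phi_1=|A'|^2-2y^2.$$

The $m$ equations are given by the quadratic polynomials

$$\begin{aligned}
g_1&=\langle A,A'\rangle-2y,\\
g_2&=|A|^2-2+\varepsilon\Phi_1,\\
g_a&=|x_a|^2-\sum_it_i\rho_i^2|\kappa_a^i|^2+\delta_{a3}\sum_it_i\langle\xi_i,v\rangle,\qquad a=3,\dots,m.
\end{aligned}$$

The objective will be a combination of $\Phi_1$ and two further quadratic polynomials. The first of these is

$$\Phi_2=\sum_{a\geq2}\sum_r\big(r|x_{a,r}|^2-2\langle x_{a,r},v\rangle\big)+\frac1h\langle w,v\rangle+\sum_it_i\big(\alpha_i-u_3^i\langle\xi_i,v\rangle\big),$$

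where $\alpha_i=u_2^i+\rho_i^2\sum_{a\geq3}u_a^i|\kappa_a^i|^2$.

To define the second, note that for $a\geq2$ the Cauchy matrix $\big(1/(r+u_{a,d})\big)_{r,d}$ is nonsingular. So there are linear combinations $\ell_{a,1},\dots,\ell_{a,b}$ of the vectors $x_{a,1},\dots,x_{a,b}$ such that, for every $i\in J$,

$$x_a=\kappa_a^i\otimes v\quad\Longrightarrow\quad\ell_{a,d}=\delta_{d,i_a}v\ \text{ for all }d.\tag{4.8}$$

Put also $\ell_{1,d}=x_{1,d}$, and let

$$\Phi_3=\Big(m-\frac12\Big)|v|^2-\sum_{a=1}^m\sum_d\langle\ell_{a,d},G_{a,d}v\rangle.$$

### 4.4. Verification

*Proof of Theorem 4.1.* We check the four properties of Definition 3.1. Let $t^i$ be the $i$th coordinate vector of $R^J$, and write

$$z(i,v)=(t^i,\ k_i\otimes v).$$

The notation is consistent, since $\sum_r\lambda^i_r=1$.

(Property (a):) The quadratic part of $g_2$ is at least

$$\tfrac34|t|^2+|x_1|^2+|x_2|^2+\varepsilon|A'|^2.\tag{4.9}$$

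It is a positive definite form in $(t,x_1,x_2,x',w)$. The quadratic part of $\sum_{a\geq3}g_a$ is $\sum_{a\geq3}|x_a|^2$ plus a form in $(t,x_1)$. So $Mg_2+\sum_{a\geq3}g_a$ is strictly convex for large $M$.

(Property (b):) We minimize $\Phi_1$, $\Phi_2$ and $\Phi_3$ in succession.

On $V$, the equation $g_2=0$ and (4.9) give $|t|^2\leq8/3$, and hence $\varepsilon y^2\leq1/3$. Using $g_1=g_2=0$, we find that

$$|A'-yA|^2=|A'|^2-4y^2+y^2(2-\varepsilon\Phi_1)=(1-\varepsilon y^2)\,\Phi_1.$$

So $\Phi_1\geq0$ on $V$. On $V_1=V\cap\{\Phi_1=0\}$ we have

$$A'=yA,\qquad|A|^2=2.\tag{4.10}$$

Consider any point that satisfies (4.10). Then $(\sigma_i-y)t_i=0$ for all $i$. The $\sigma_i$ are distinct and $\sum t_i=1$, so $t=t^i$ and $y=\sigma_i$ for one index $i$. The remaining components of (4.10), together with (4.4), give

$$x_1=\lambda^i\otimes v,\qquad w=\psi(\sigma_i)v,\qquad x'=\sigma_ix_2,\qquad|x_2|^2=1-|\lambda^i|^2|v|^2.\tag{4.11}$$

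By (4.5) and (4.11),

$$\frac1h\langle w,v\rangle+u_2^i=\sum_{a\geq2}\sum_r\kappa^i_{a,r}|v|^2+u_2^i|x_2|^2.$$

Substitute this into $\Phi_2$ and add $\sum_{a\geq3}u_a^ig_a$. The terms $u_3^i\langle\xi_i,v\rangle$ and $\rho_i^2u_a^i|\kappa_a^i|^2$ cancel, and we obtain

$$\Phi_2+\sum_{a\geq3}u_a^ig_a=\sum_{a\geq2}\sum_r(r+u_a^i)\,|x_{a,r}-\kappa^i_{a,r}v|^2.\tag{4.12}$$

It follows that $\Phi_2\geq0$ on $V_1$. At a point of $V_2=V_1\cap\{\Phi_2=0\}$ we have $x_a=\kappa_a^i\otimes v$ for all $a\geq2$. By (4.11), this point is $z(i,v)$ with $|v|=\rho_i$. The equation $g_3=0$ then reads $\langle\xi_i,v\rangle=0$.

At any point $z(i,v)$, the relations (4.6), (4.8) and $\|G_{1,d}\|\leq2$ give

$$|\Phi_3-B_i(v)|\leq\tfrac18|v|^2.\tag{4.13}$$

By (4.3), $\Phi_3>0$ on $V_2$. Apply Lemma 3.2 first on $V_1$ and then on $V$. We obtain constants $M_2$ and $M_1$ such that

$$\Phi=\Phi_3+M_2\Phi_2+M_1\Phi_1>0\quad\text{on }V.$$

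(Property (c):) Let $\mathcal T$ consist of the pairs $\big((t^i,0),\,(0,k_i\otimes v)\big)$, where $i\in J$, $|v|=\rho_i$ and (4.1) holds. This set is compact. The two points associated with a pair are $z(i,v)$ and $z(i,-v)$.

Both points satisfy (4.10), so $\Phi_1=g_1=g_2=0$ at both. At $z(i,\pm v)$ we also have, by direct substitution and by (4.12),

$$g_a=\pm\delta_{a3}\langle\xi_i,v\rangle\quad(a\geq3),\qquad\Phi_2=\mp u_3^i\langle\xi_i,v\rangle.$$

Thus $\Phi_1$, $\Phi_2$ and all the $g_a$ have mean zero. By (4.3) and (4.13), $\Phi_3\leq-\rho_i^2/8$ at both points. Hence $\Phi$ has negative mean.

(Property (d):) A subspace of codimension at most $cb^{m-1}$ meets the space $\{0\}\times(R^n\otimes R^T)$ of directions with zero $t$-component in a subspace of no greater codimension. By Lemma 4.2(ii), it contains a vector $(0,k_i\otimes v)$, $v\neq0$, for which (4.1) holds. Rescale $v$ to length $\rho_i$.

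We have constructed a $\lfloor cb^{m-1}\rfloor$-obstruction in $R^{N_0}$. Given a large $N$, let $b$ be the largest integer for which the right-hand side of (4.7) does not exceed $N$. Then $cb^{m-1}\geq c_mN^{1-1/m}$ for a constant $c_m>0$, and Lemma 3.3 completes the proof. ∎

## 5. Two Constraints

The restriction $m\geq3$ cannot be removed from Theorem 4.1. We will use Yuan's lemma [16]: if the maximum of two quadratic forms is non-negative everywhere, then some convex combination of them is positive semidefinite.

THEOREM 5.1. *Every program $(Q)$ with two constraints satisfies $p(Q)\leq4$.*

*Proof.* Shor's semidefinite relaxation of $(Q)$ has a compact feasible set and a strictly feasible point. So its value $\bar f$ is attained, and there is $\bar u\geq0$ with $L(\cdot,\bar u)\geq\bar f$ on $R^N$. If $\bar f=f^*$, then $p(Q)=0$. Assume that $\bar f<f^*$.

The relaxation has three linear constraints, counting the normalization. It therefore has an optimal matrix whose rank $k$ satisfies $k(k+1)/2\leq3$, by [12]. Such a matrix is the moment matrix of the uniform measure on two points $z_+,z_-$. Over these points $f$ has mean $\bar f$, and the constraints have non-positive means. Both points must then minimize $L(\cdot,\bar u)$. Let

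$$X=\{x:\nabla f^a(z_\pm)x=0,\ a=1,2\}.$$

This subspace has codimension at most four. Since $\nabla_zL(z_\pm,\bar u)=0$, we also have $\nabla f(z_\pm)x=0$ for $x\in X$. We claim that a splitting with kernel $X$ is exact.

If it is not, Lemma 2.2 gives a measure on a slice with $Ef^1\leq0$, $Ef^2\leq0$ and $Ef<f^*$. Let $\bar z$ be its barycentre, and put

$$\nu_0=Eq_f(z-\bar z),\qquad\nu_a=Eq_{f^a}(z-\bar z),\quad a=1,2.$$

The measure is not a point mass, so $\nu_1,\nu_2>0$. Choose $\gamma$ with $\max\{\bar f,Ef\}<\gamma<f^*$, and define

$$\Lambda(z)=\min_{a=1,2}\big(-f^a(z)/\nu_a\big).$$

Then $\Lambda(\bar z)\geq1$, so $\bar z\in Z$, and $f(\bar z)-\gamma<-\nu_0$.

Let the maximum of $\Lambda/(f-\gamma)$ on $Z$ be $1/\rho$, attained at $z^0$. Then $\Lambda(z^0)>0$, so $z^0\in\operatorname{int}Z$. Comparison with $\bar z$ gives $0<\rho<-\nu_0$. The functions

$$F_a=f-\gamma+\frac\rho{\nu_a}f^a,\qquad a=1,2,$$

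satisfy $\max\{F_1,F_2\}=f-\gamma-\rho\Lambda\geq0$ on $Z$, with equality at $z^0$.

We now find a convex combination $F$ of $F_1,F_2$ and a subspace $H$ of codimension at most one such that

$$F\geq0\ \text{ on }z^0+H,\qquad q_F\geq0\ \text{ on }H.\tag{5.1}$$

If only one of the two functions vanishes at $z^0$, then it has a local minimum there, and we take $H=R^N$. If both vanish, then their gradients at $z^0$ are linearly dependent, because there is no common direction of descent. Let $H$ be the common kernel of the gradients. For $h\in H$ we have $F_a(z^0+h)=q_{F_a}(h)$. By homogeneity, $\max\{q_{F_1},q_{F_2}\}\geq0$ on $H$, and Yuan's lemma gives (5.1).

Write $F=f-\gamma+u_1f^1+u_2f^2$. Here $u\geq0$ and $u_1\nu_1+u_2\nu_2=\rho$. So $Eq_F(z-\bar z)=\nu_0+\rho<0$, and hence $q_F(x)<0$ for some $x\in X$. The mean of $F$ over $z_\pm$ is at most $\bar f-\gamma<0$, so we may assume that $F(z_+)<0$. By the choice of $X$,

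$$F(z_++\tau x)=F(z_+)+\tau^2q_F(x)<0\quad\text{for every }\tau\in R.$$

But $x\notin H$, so this line meets $z^0+H$. This contradicts (5.1). ∎

Some freezing is needed already with two constraints.

EXAMPLE 5.2. Consider the program

$$\text{Min }-z^2\quad\text{s.t.}\quad z^2+2z-3\leq0,\quad z^2-2z-3\leq0.$$

Here $Z=[-1,1]$ and $f^*=-1$. Over the points $\pm\sqrt3$, both constraints have mean zero and the objective has mean $-3$. So $p(Q)=1$. Adding the squares of further variables to both constraints gives $p(N,2)\geq1$ for every $N$. ∎

## 6. Branching on Linear Forms

Branch-and-bound methods for $(Q)$ can subdivide the feasible set by hyperplanes. For two constraints, Anstreicher [4] reports very good computational results with branching on eigenvectors of the semidefinite relaxation. Property $(*)$ limits what can be achieved, with three constraints, by a small supply of branching directions.

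Consider a finite tree whose leaves cover $Z$ and are described by linear inequalities. Let the bound at a leaf be the value of Shor's relaxation of $(Q)$, strengthened by the inequalities of the leaf and by their pairwise products.

COROLLARY 6.1. *Let $(Q)$ be one of the programs of Theorem 4.1. Suppose that the linear forms used for branching span a space of dimension at most $c_mN^{1-1/m}$. Then, whatever the size of the tree, some leaf has a negative bound, although $f^*>0$.*

*Proof.* Apply $(*)$ to the common kernel of the branching forms. The midpoint $z$ is feasible, so it belongs to some leaf. The branching forms take the same values at $z\pm x$ as at $z$. Hence the moment matrix of the uniform measure on $z\pm x$ is feasible for the relaxation at that leaf, and its objective value is negative. ∎

*Remark.* Theorem 4.1 concerns linear splittings that are the same for the entire feasible set. It gives no quantitative estimate of the remaining gap, and it is not a statement about computational hardness. For fixed $m\geq3$ we have no upper bound on $p(N,m)$ of smaller order than $N$. It remains open whether the exponent $1-1/m$ is the true one, and even whether $p(N,3)=o(N)$.
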